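# A short proof of an iteration bound for a kernel-based interior point method for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound of [S] for the primal-dual interior point method with kernel function $8t^2-11t+1+2t^{-p}-(5-2p)\log t$, applied to a $P_*(\kappa)$ linear complementarity problem from a strictly feasible point near the central path. The proof covers the same step size and gives the same constants. It uses neither exponential convexity nor the extremal theorem usually invoked for the barrier update. As a result, the range $\frac7{15}\le p\le\frac52$ widens to $0<p\le\frac52$. The bounds are $O((1+2\kappa)n^{9/14}\log\frac{n\mu^0}{\varepsilon})$ for large updates with $p=\frac52$, and $O((1+2\kappa)\sqrt n\log\frac{n\mu^0}{\varepsilon})$ for small updates with any fixed $p$ in this range.

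## 1. Introduction

Given a $P_*(\kappa)$ matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\quad s\ge0. \tag{1.1}$$

Kojima et al. [5] introduced this matrix class and developed interior point methods for it. Peng et al. [8] improved the analysis of large-update methods by replacing the logarithmic barrier with self-regular kernel functions. Bai et al. [2] reduced such analyses to a scheme for *eligible* kernel functions. Cho and Kim [3], El Ghami and Steihaug [4], and Lesaja and Roos [6] carried this approach over to $P_*(\kappa)$ LCPs. Recently Ma et al. [7] gave a simple analysis of a short-step Newton method and improved the dependence on $\kappa$. Their algorithm differs from the one studied here.

The paper [S] applies the scheme of [2] to the kernel function in the abstract. Its main result, Theorem 4.11, rests on three groups of results:

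- exponential convexity of the kernel, verified by a two-parameter minimization that ends in a numerical evaluation;
- an extremal theorem of Bai et al. for the barrier update, together with its eligibility conditions and estimates of inverse functions;
- a chain of five imported lemmas on the step size.

We prove the theorem without any of these. For the barrier update, we bound each coordinate separately and apply the triangle inequality. For an inner iteration, we observe that the new scaled iterate is a geometric mean, and that the corresponding arithmetic mean is a plain gradient step. Taylor's formula handles the gradient step, and the gap between the two means is of second order. Both errors are controlled by the derivatives of the kernel at a single point.

The algorithm, the constants and the division into inner and outer iterations follow [S], and the step size goes back to [2, 3]. Lemmas 2.2 and 3.1 are standard, and the counting argument in Theorem 4.3 is that of [8, Lemma 1.3.2]. We include their proofs, so nothing is imported. A kernel that is exponentially convex on only part of its domain was treated in [1], by keeping the iterates in that part. We need no such restriction.

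Section 2 describes the algorithm, Section 3 contains the estimates for the kernel function, and Section 4 proves the iteration bound.

Products, quotients and square roots of vectors are componentwise. We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm, and we put $k:=1+2\kappa$.

## 2. Preliminaries

**Definition 2.1** ([5]). For $\kappa\ge0$, a matrix $M$ is a $P_*(\kappa)$ matrix if
$$\xi^TM\xi\ge-4\kappa\sum_{i:\ \xi_i[M\xi]_i>0}\xi_i[M\xi]_i\qquad\text{for all }\xi\in\mathbb R^n.$$

Let $(x,s)$ be strictly feasible, that is, $s=Mx+q$ and $x,s>0$, and let $\mu>0$. With the kernel function $\psi$ of Section 3, put
$$v:=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad \delta:=\tfrac12\|\nabla\Psi(v)\|.$$
The search direction is defined by
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{2.1}$$
In terms of $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$, the second equation reads
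$$d_x+d_s=-\nabla\Psi(v). \tag{2.2}$$
A step of size $\alpha$ leads to $x_+=\frac xv(v+\alpha d_x)$ and $s_+=\frac sv(v+\alpha d_s)$. If these vectors are positive, the new point is strictly feasible and
$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}. \tag{2.3}$$

**Lemma 2.2.** *System (2.1) has a unique solution, and $\|d_x\|^2+\|d_s\|^2\le4k\delta^2$.*

*Proof.* Suppose $\Delta s=M\Delta x$. Since $d_xd_s=\Delta x\Delta s/\mu$ and $4d_xd_s\le(d_x+d_s)^2$, Definition 2.1 gives $d_x^Td_s\ge-\kappa\|d_x+d_s\|^2$. Hence
$$\|d_x\|^2+\|d_s\|^2\le k\|d_x+d_s\|^2.$$
In particular, the homogeneous version of the square system (2.1) has only the zero solution. The bound follows from (2.2). $\square$

**Algorithm**

```
Input: τ ≥ 1, ε > 0, 0 < θ < 1, and a strictly feasible (x⁰, s⁰)
       with μ⁰ > 0 such that Ψ(√(x⁰s⁰/μ⁰)) ≤ τ.
(x, s, μ) := (x⁰, s⁰, μ⁰)
while nμ ≥ ε do                        (outer iteration)
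    μ := (1 − θ)μ
    while Ψ(√(xs/μ)) > τ do            (inner iteration)
        solve (2.1) and choose α as in (4.2)
        (x, s) := (x + αΔx, s + αΔs)
```

## 3. The kernel function

Fix $0<p\le\frac52$. For $t>0$ let
$$\begin{aligned}
\psi(t)&=8t^2-11t+1+2t^{-p}-(5-2p)\log t,\\
\psi'(t)&=16t-11-2p\,t^{-p-1}-(5-2p)t^{-1},\\
\psi''(t)&=16+2p(p+1)t^{-p-2}+(5-2p)t^{-2}.
\end{aligned}$$
Thus $\psi(1)=\psi'(1)=0$, and $\psi'(t)\to-\infty$ as $t\to0$. The function $\psi''$ is decreasing and exceeds $16$. We write $c:=\psi''(1)=21+2p^2$.

**Lemma 3.1.**

(i) *$8(t-1)^2\le\psi(t)\le\frac1{32}\psi'(t)^2$ for $t>0$. In particular, $\delta^2\ge8\Psi(v)$.*

(ii) *$\psi(t)\le\frac c2(t-1)^2$ for $t\ge1$.*

*Proof.* Taylor's formula at $1$ gives (ii) and the lower bound in (i). Taylor's formula at $t$ gives
$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+8(1-t)^2\ge\psi(t)-\tfrac1{32}\psi'(t)^2.\qquad\square$$

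The next lemma takes the place of exponential convexity.

**Lemma 3.2.** *Let $m>0$ and $C\ge\max\{\psi''(m),-\psi'(m)/m\}$. If $t$, $t+\xi$ and $t+\eta$ are all at least $m$, then*
$$\psi\Big(\sqrt{(t+\xi)(t+\eta)}\Big)\le\psi(t)+\psi'(t)\frac{\xi+\eta}2+\frac C4(\xi^2+\eta^2).$$

*Proof.* Let $A$ and $w$ be the arithmetic and geometric means of $t+\xi$ and $t+\eta$. Then $m\le w\le A$ and
$$A-w=\frac{(\xi-\eta)^2}{4(A+w)}\le\frac{(\xi-\eta)^2}{8m}.$$
On $[m,\infty)$ we have $-\psi'\le Cm$ and $\psi''\le C$. Therefore
$$\psi(w)-\psi(A)\le\frac C8(\xi-\eta)^2,\qquad \psi(A)-\psi(t)\le\psi'(t)\frac{\xi+\eta}2+\frac C8(\xi+\eta)^2.$$
Add the two inequalities. $\square$

An update of $\mu$ multiplies $v$ by $\beta:=1/\sqrt{1-\theta}$.

**Theorem 3.3.** *If $\Psi(v)\le\tau$, then*
$$\Psi(\beta v)\le\tilde\Psi_0:=\frac{21+2p^2}{2(1-\theta)}\left(\sqrt n\,\theta+\sqrt{\frac\tau8}\right)^2.$$

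*Proof.* Put $\sigma_i:=\sqrt{\psi(v_i)/8}$. Then $\|\sigma\|\le\sqrt{\tau/8}$, and $v_i\le1+\sigma_i$ by Lemma 3.1(i). We claim that
$$\psi(\beta v_i)\le\tfrac c2\beta^2(\theta+\sigma_i)^2.$$
If $\beta v_i\le1$, this holds because $\psi(\beta v_i)\le\psi(v_i)=8\sigma_i^2$ and $c>16$. Otherwise it follows from Lemma 3.1(ii), since
$$0<\beta v_i-1=\beta\big(v_i-\sqrt{1-\theta}\big)\le\beta(\sigma_i+\theta).$$
Now sum over $i$ and use $\|\theta e+\sigma\|\le\sqrt n\,\theta+\sqrt{\tau/8}$. $\square$

## 4. Complexity result

Put
$$a:=1+\frac1{\sqrt k},\qquad b:=\frac1{2\sqrt2}+\frac ap,\qquad \lambda:=\frac{p+2}{2(p+1)}\in(0,1).$$
The constants of [S] are
$$L:=4\sqrt2+2p(p+1)b^{\frac{p+2}{p+1}}+(5-2p)b^{\frac2{p+1}},\qquad
\tilde L:=\frac{L}{\lambda\,8^{1-\lambda}}=\frac{(p+1)2^{\frac{2-p}{2(p+1)}}}{p+2}\,L.$$

Consider an inner iteration. There $\Psi(v)>\tau\ge1$, so $\delta\ge2\sqrt2$ by Lemma 3.1(i). Let $m\in(0,1)$ be the solution of
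$$-\psi'(m)=2a\delta, \tag{4.1}$$
and put $H:=\psi''(m)$ and $D:=L\delta^{2\lambda}$. We allow any step size
$$\alpha=\frac1{ku},\qquad H\le u\le D. \tag{4.2}$$
The choice $u=H$ is the step size (4.3) of [S], where $m$ is written $\rho(a\delta)$. The choice $u=D$ gives a step size in closed form.

The following lemma shows that the interval in (4.2) is nonempty, and supplies a constant for Lemma 3.2.

**Lemma 4.1.** *We have $H\le D$, and $C:=H+H(D-H)/D$ satisfies $C\ge\max\{\psi''(m),-\psi'(m)/m\}$.*

*Proof.* Put $y:=1/m>1$ and $z:=(b\delta)^{1/(p+1)}$. By $\delta\ge2\sqrt2$ and (4.1),
$$2p\,z^{p+1}\ge2p+2a\delta=2p\,y^{p+1}+2p+(5-2p)y+11-\frac{16}y\ge2p\,y^{p+1}+16\Big(1-\frac1y\Big).$$
In particular $z\ge y$. A term-by-term comparison, again using $\delta\ge2\sqrt2$, gives $D\ge\psi''(1/z)$. Hence
$$D-H\ge\psi''(1/z)-\psi''(1/y)\ge2p\,y\,(z^{p+1}-y^{p+1})\ge16(y-1)>0.$$
This proves $H\le D$ and $C\ge H$.

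It remains to bound
$$E:=-\frac{\psi'(m)}m-H=11y-32-2p^2y^{p+2}.$$
On the one hand, $E\le11(y-1)\le\frac{11}{16}(D-H)$. On the other hand, $E\le y^2\le\frac15H$, because $y^2-11y+32>0$ and $y>1$. Therefore
$$ED=EH+E(D-H)\le\Big(\frac{11}{16}+\frac15\Big)H(D-H)\le H(D-H).$$
This says that $H+E\le C$. $\square$

**Theorem 4.2.** *A step of size (4.2) preserves strict feasibility, and*
$$\Psi(v_+)-\Psi(v)\le-\frac{(8\Psi(v))^{1-\lambda}}{kL}.$$

*Proof.* For each $i$ we have $\psi'(v_i)\ge-2\delta>\psi'(m)$, so $v_i>m$. Since $\psi''$ is decreasing,
$$H(v_i-m)\ge\psi'(v_i)-\psi'(m)\ge2(a-1)\delta=\frac{2\delta}{\sqrt k}.$$
As $\alpha\le1/(kH)$, it follows that $v_i-m\ge2\alpha\sqrt k\,\delta$. By Lemma 2.2, every component of $d_x$ and $d_s$ has absolute value at most $2\sqrt k\,\delta$. Hence $v+\alpha d_x\ge me$ and $v+\alpha d_s\ge me$, and the new point is strictly feasible.

Apply Lemma 3.2 to each component of (2.3), with $C$ from Lemma 4.1. Summing, and using (2.2) and Lemma 2.2, we obtain
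$$\Psi(v_+)-\Psi(v)\le-2\alpha\delta^2+kC\alpha^2\delta^2=-\frac{\delta^2}k\cdot\frac{2u-C}{u^2}.$$
The function $u\mapsto2u-u^2/D$ increases on $[H,D]$ and equals $C$ at $u=H$. So $2u-C\ge u^2/D$, and the decrease is at least
$$\frac{\delta^2}{kD}=\frac{\delta^{2(1-\lambda)}}{kL}.$$
Finally, $\delta^2\ge8\Psi(v)$. $\square$

**Theorem 4.3.** *Let $M$ be a $P_*(\kappa)$ matrix, and let $0<p\le\frac52$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n\mu^0$. Start the algorithm at a strictly feasible point with $\Psi(\sqrt{x^0s^0/\mu^0})\le\tau$, and use step sizes (4.2). Then it stops at a strictly feasible point with $n\mu<\varepsilon$ and $\Psi(v)\le\tau$ after at most*
$$(1+2\kappa)\,\tilde L\,\tilde\Psi_0^{\frac{p+2}{2(p+1)}}\left\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\right\rceil$$
*inner iterations in total. If $\log\frac{n\mu^0}\varepsilon\ge2$, the ceiling can be omitted.*

*Proof.* By the concavity of $t\mapsto t^\lambda$ and Theorem 4.2, each inner iteration satisfies
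$$\Psi(v_+)^\lambda-\Psi(v)^\lambda\le\lambda\Psi(v)^{\lambda-1}\big(\Psi(v_+)-\Psi(v)\big)\le-\frac{\lambda\,8^{1-\lambda}}{kL}=-\frac1{k\tilde L}.$$
By Theorem 3.3, $\Psi^\lambda\le\tilde\Psi_0^\lambda$ after each update of $\mu$. Since $\Psi\ge0$, an outer iteration contains at most $k\tilde L\tilde\Psi_0^\lambda$ inner iterations.

Let $N$ be the number of outer iterations, and put $\Lambda:=\log(n\mu^0/\varepsilon)$. The last outer iteration is entered only if $(1-\theta)^{N-1}n\mu^0\ge\varepsilon$. Also
$$-\log(1-\theta)=\sum_{j\ge1}\frac{\theta^j}j\ge\sum_{j\ge1}\frac{\theta^j}{2^{j-1}}=\frac\theta{1-\theta/2}.$$
Hence $N-1\le\Lambda/\theta-\Lambda/2$. This gives $N\le\lceil\Lambda/\theta\rceil$, and $N\le\Lambda/\theta$ when $\Lambda\ge2$. Multiplying the two counts completes the proof. $\square$

**Remark 4.4.** For $\frac7{15}\le p\le\frac52$ and $u=H$, this is Theorem 4.11 of [S], whose proof multiplies the same two counts.

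The rounding of the outer count cannot be dropped, or moved outside the product, for all $\varepsilon$. To see this, take $n=1$, $M=0$ and $q=x^0=s^0=\mu^0=\tau=1$. Then $d_s=0$, $\psi'(v)<16v$ and $\alpha<\frac1{21}$, so every inner iteration has $v_+^2\ge\frac5{21}v^2$. For $\theta$ near $1$, the first outer iteration therefore needs at least two steps. This holds for every $\varepsilon<1$, although $\Lambda\to0$ as $\varepsilon\to1$.

**Remark 4.5.** The wider range of $p$ includes kernels that are not eligible. Exponential convexity requires $t\psi''(t)+\psi'(t)=32t-11+2p^2t^{-p-1}$ to be nonnegative, and this fails at $t=\frac14$ whenever $p\le\frac13$.

**Remark 4.6.** Fix $p$, and let $\log\frac{n\mu^0}\varepsilon\ge2$. Since $1<a\le2$, the constant $\tilde L$ is bounded independently of $n$ and $\kappa$.

For large updates, with $\tau=O(n)$ and $\theta\in(0,1)$ fixed, we have $\tilde\Psi_0=O(n)$. The bound is then $O((1+2\kappa)n^\lambda\log\frac{n\mu^0}\varepsilon)$, and $p=\frac52$ gives $\lambda=\frac9{14}$.

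For small updates, with $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$ bounded away from $1$, we have $\tilde\Psi_0=O(1)$. The bound is then $O((1+2\kappa)\sqrt n\log\frac{n\mu^0}\varepsilon)$.
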